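\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Matching Upper and Lower Bounds for the\\
Poisson Approximation of the Number of Frequent Itemsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The significance of a family of frequent itemsets can be tested by comparing the number of $k$-itemsets of support at least $s$ with a Poisson variable. Kirsch et al.\ bounded the error of this approximation from above in two asymptotic regimes. Both have identically distributed items, constant $s$, and an expected count that tends to zero. We give non-asymptotic upper and lower bounds for arbitrary item frequencies, any number of transactions, and any threshold that is at least the largest expected support. Up to a factor depending only on $k$, the error is the larger of two explicit terms: the classical error for independent events, and a truncated covariance. The only exception arises when the two terms have the same order, and we show that they can then cancel. We deduce the optimal range and rate in both earlier regimes. We also find the exact error exponent for pairs in dense datasets, where bounds based on the variance can diverge.
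\end{abstract}

\section{Introduction}

A dataset with many items contains frequent itemsets even when its items are unrelated. To decide whether the output of a mining algorithm is meaningful, one needs to know how many frequent itemsets chance alone would produce. Kirsch, Mitzenmacher, Pietracaprina, Pucci, Upfal and Vandin~\cite{KMPPUV} proposed to model this number by a Poisson variable, and on this basis they designed a procedure that selects a support threshold with a small false discovery rate.

Their explicit error bounds concern datasets in which all items have the same distribution and, with high probability, no $k$-itemset is frequent. For the unequal frequencies and large thresholds met in applications, they estimate a Chen--Stein upper bound by simulation. When that bound is large, it does not tell us whether the approximation fails or the bound is wasteful. In this paper we identify the quantities that govern the true error.

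\subsection{The model}\label{sec:model}

A random dataset has $t$ transactions over $n$ items. Item $i$ belongs to each transaction with probability $f_i$, and all these choices are independent. As in~\cite{KMPPUV}, we also consider the variant in which the $f_i$ are first drawn independently at random. For an itemset $X$, let $N_X$ be its support, that is, the number of transactions containing it, and let $f_X=\prod_{i\in X}f_i$.

Fix $2\le k\le n$ and $1\le s\le t$. From now on $X$ and $Y$ denote $k$-itemsets. Put
\[
Z_X=\one[N_X\ge s],\qquad p_X=\E Z_X,\qquad Q=\sum_X Z_X,\qquad \lambda=\E Q .
\]
The variable $Q$ is called $\hat Q_{k,s}$ in~\cite{KMPPUV}. We assume $\lambda>0$, let $U$ be Poisson with mean $\lambda$, and study the variation distance
\[
d=\sup_S|\Pr(Q\in S)-\Pr(U\in S)|.
\]
A \emph{core} is an itemset $G$ with $1\le |G|\le k-1$, and we write $\lambda_G=\sum_{X\supset G}p_X$. Our bounds hold under either of the following hypotheses.
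\begin{itemize}
\item[(H1)] The frequencies are fixed, $f_i\le 1-1/t$ for all $i$, and $s\ge\tilde s:=t\max_X f_X$.
\item[(H2)] The frequencies are fixed or independently random, and $\lambda_{\{i\}}\le k\sqrt{1+\lambda}$ for all $i$.
\end{itemize}
Hypothesis (H1) describes the intended application. For frequencies measured on a real dataset, $f_i\le1-1/t$ says only that no item occurs in every transaction, and $\tilde s$ is the value from which~\cite{KMPPUV} starts its search for a threshold. Hypothesis (H2) always holds if $\lambda\le k^2$. It holds for identically distributed frequencies if $\lambda\le n^2$.

\subsection{Our Results}\label{sec:results}

For a core $G\subset Y$, the probability that $Y$ is frequent given $N_G=m$ is
\[
h_{Y,G}(m)=\Pr\big(\Bin(m,f_{Y\setminus G})\ge s\big),
\]
averaged over $f_{Y\setminus G}$ if the frequencies are random. Let $N'_G$ be an independent copy of $N_G$, and set
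\[
\delta_{Y,G}=|h_{Y,G}(N_G)-h_{Y,G}(N'_G)|,\qquad \Delta_G=\sum_{Y\supset G}\delta_{Y,G}.
\]
Thus $\Delta_G$ is the change in the expected number of frequent supersets of $G$ when the support of $G$ is resampled. For $w\ge1$ define
\begin{equation}\label{eq:psi}
\psi_G(w)=\frac1{w^2}\sum_{X\supset G}\E\big[\delta_{X,G}\min\{w,\ \Delta_G-\delta_{X,G}\}\big],
\qquad \Psi(w)=\sum_{G}\psi_G(w),
\end{equation}
where the last sum is over all cores. The two terms that govern the error are
\[
b_0=\frac{1}{1+\lambda}\sum_Xp_X^2
\qquad\text{and}\qquad
\Psi=\min\{1,\Psi(w_0)\},\quad\text{where } w_0=\sqrt{1+\lambda}.
\]

\begin{theorem}\label{thm:main}
For every $k\ge2$ there is a constant $C_k$ such that, under (H1) or (H2), each of the numbers $d$, $b_0$, $\Psi$ is at most $C_k$ times the sum of the other two:
\[
d\le C_k(b_0+\Psi),\qquad b_0\le C_k(d+\Psi),\qquad \Psi\le C_k(d+b_0).
\]
\end{theorem}

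Hence $d$ is within a factor $2C_k$ of $\max\{b_0,\Psi\}$, unless $b_0$ and $\Psi$ are within a factor $2C_k$ of each other. This exception is necessary (Section~\ref{sec:cancel}). Since $b_0\le\max_Xp_X$, we also obtain a criterion: for fixed $k$, along any sequence of such models with $\max_Xp_X\to0$,
\[
d\to0\quad\text{if and only if}\quad\Psi\to0 .
\]
For fixed frequencies, each expectation in~\eqref{eq:psi} is a sum over the values of two binomial variables. So $b_0$ and $\Psi$ can be computed with $O_k(n^kt^2)$ arithmetic operations and no simulation.

We apply Theorem~\ref{thm:main} to three families of datasets. In the first two, $k$ and $s$ are constants and $t$ has order $n^c$.
\begin{itemize}
\item For $f_i=\gamma/n$, Theorem~2 of~\cite{KMPPUV} covers $c\le(k-1)(1-1/s)$. We obtain the exact order of $d$ for all $c<k$, and show that this range is optimal.
\item For frequencies drawn from a law $R$ with $\E[R^{2s}]=O(n^{-a})$, Theorem~3 of~\cite{KMPPUV} covers $c\le\big((k-1)(a-2)+\min\{2a-6,0\}\big)/2s$. We show that the optimal range is $c<\big(k(a-2)+2\big)/2s$, and we find the exact worst-case order of $d$.
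\item For pairs, with $f_i=f$ constant, $t/\log n\to\infty$ and $\lambda=n^{o(1)}$, we show that $d=n^{-\xi(f)+o(1)}$ for an explicit $\xi(f)>0$. The variance gives the wrong exponent as soon as $f>(\sqrt5-1)/4$.
\end{itemize}

\subsection{Related Work}

The analysis in~\cite{KMPPUV} applies the bound of Arratia, Goldstein and Gordon~\cite{AGG}. A stronger tool is available because the $Z_X$ are positively related. Barbour, Holst and Janson~\cite[Chapter~2]{BHJ} show that for such indicators
\begin{equation}\label{eq:bhj}
d\le\frac{1-e^{-\lambda}}{\lambda}\Big(\sum_Xp_X^2+\sum_{X\ne Y}\Cov(Z_X,Z_Y)\Big);
\end{equation}
see~\cite{DLU,DJ} for extensions to weaker forms of dependence. By inequality~\eqref{eq:untrunc} below, our upper bound is never worse than~\eqref{eq:bhj}, up to a factor depending on $k$. The upper bounds in our first two applications could also be derived from~\eqref{eq:bhj}. In the third, the right side of~\eqref{eq:bhj} can grow polynomially while $d$ decays polynomially.

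For independent indicators, Barbour and Hall~\cite{BH} proved that the error has order exactly $b_0$. Theorem~\ref{thm:main} is a counterpart of their result for itemsets, and we use their idea of obtaining lower bounds by applying the Stein operator to a chosen test function. Lower bounds for positively related indicators appear in~\cite[Chapter~3]{BHJ}. They are expressed through the variance and higher moments, which in our model can be dominated by very unlikely datasets.

The support of an itemset is the number of common neighbors of a vertex set in a random bipartite graph. Rybarczyk and Stark~\cite{RS} give Poisson approximations for subgraph counts in the associated intersection graph. Closer to our problem, Rodionov and Zhukovskii~\cite{RZ} found the limit laws of the largest numbers of common neighbors of $k$ vertices in $G(n,p)$, and Isaev et al.~\cite{IRZZ} extended their analysis. These are limit theorems for a common edge probability and a bounded expected count. The observation that the variance can diverge, and the remedy of discarding outcomes in which a proper subset has too many common neighbors, are due to~\cite{RZ}. Our cutoff adapts that remedy to unequal frequencies and unbounded $\lambda$. To our knowledge, neither the resulting upper bound nor a converse to it was known.

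\subsection{Organization of the Paper}

Section~\ref{sec:poisson} proves Theorem~\ref{thm:main}. Section~\ref{sec:rates} treats the three applications, and Section~\ref{sec:concl} lists what remains open.

\section{Two-Sided Poisson Approximation Result}\label{sec:poisson}

In this section we assume (H1) or (H2), and $\lesssim$, $\gtrsim$ hide positive constants that depend only on $k$. We write $\nabla g(j)=g(j+1)-g(j)$ and $\E[W;B]=\E[W\one_B]$.

The \emph{column} $\omega_i\in\{0,1\}^t$ records which transactions contain item $i$, and $\omega_G=(\omega_i)_{i\in G}$. The columns are independent, so conditioning on $\omega_G$ means integrating out the other columns. In particular, $\E[Z_Y\mid\omega_G]=h_{Y,G}(N_G)$ for a core $G\subset Y$. To \emph{raise} columns is to change some of their zeros to ones, and a function is \emph{increasing} if raising never decreases it. We need three standard facts. The first is Harris's inequality~\cite{Harris}, the second is a device of Newman~\cite{Newman}, and for the third see~\cite{DDR,BV}.

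\begin{lemma}\label{lem:tools}
The following statements hold, also conditionally on any set of columns.
\begin{enumerate}
\item[(i)] Two increasing functions have nonnegative covariance.
\item[(ii)] Say that $H$ \emph{dominates} $F$ if, under every raising, $H$ increases by at least the absolute change in $F$. Then $|\Cov(Z,F)|\le\Cov(Z,H)$ for every increasing $Z$.
\item[(iii)] Let $W_1,\dots,W_m$ be increasing with values in $\{0,1,\dots\}$, and let $W_1^*,\dots,W_m^*$ be independent with the same marginals. Then $\E F(\sum W_j^*)\le\E F(\sum W_j)$ for convex $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
An entry of $\omega_i$ can be written as $\one[f_i+u>1]$ with its own independent uniform variable $u$. So (i) is Harris's inequality for independent real variables. For (ii), apply (i) to $Z$ and $H\pm F$. For (iii), it suffices by induction to treat $m=2$, where the difference of the two sides is
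\[
\sum_{i,j\ge0}\nabla^2F(i+j)\,\Cov(\one[W_1>i],\one[W_2>j])\ge0. \qedhere
\]
\end{proof}

We record two consequences. If $W$ is the sum of some of the $Z_X$, then (iii) for the pair $W$, $Q-W$, followed by Jensen's inequality, gives
\begin{equation}\label{eq:sub}
\E\big[(\E W-W)_+^2\big]\le\E\big[(\lambda-Q)_+^2\big].
\end{equation}
Next, all the $h_{Y,G}$ are nondecreasing, so the differences $h_{Y,G}(N_G)-h_{Y,G}(N'_G)$ have a common sign. Hence $\E[\delta_{X,G}\delta_{Y,G}]=2\Cov(h_{X,G}(N_G),h_{Y,G}(N_G))$, which is at most $2\Cov(Z_X,Z_Y)$ by (i) applied given $\omega_G$. Therefore
\begin{equation}\label{eq:untrunc}
\Psi\le\frac{2^{k+1}}{1+\lambda}\sum_{X\ne Y}\Cov(Z_X,Z_Y).
\end{equation}

We also use the following fact, with $\eta=1/50$. If $N$ is binomial with mean $\nu$ and variance $\sigma^2\ge1/4$, then
\begin{equation}\label{eq:anti}
\Pr(N\ge\nu+\eta\sigma)\ge\eta\qquad\text{and}\qquad\Pr(N\le\nu-\eta\sigma)\ge\eta .
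\end{equation}
Indeed, $\zeta=\pm(N-\nu)/\sigma$ has $\E\zeta^4\le3+\sigma^{-2}\le7$. H\"older's inequality gives $\E\zeta_+=\frac12\E|\zeta|\ge1/(2\sqrt7)$, while $\E\zeta_+\le\eta+\Pr(\zeta\ge\eta)^{1/2}$.

\subsection{Estimates for a single core}

Fix $w\ge w_0$ and a core $G$. Let $m_G$ be the largest $m\in\{0,\dots,t\}$ such that $\sum_{Y\supset G}(h_{Y,G}(m)-p_Y)_+\le4w$. It exists because $h_{Y,G}(0)=0$. For $X\supset G$ define
\[
A_G=\sum_{Y\supset G}|h_{Y,G}(N_G)-p_Y|,\qquad
B_G=\{N_G>m_G\},\qquad
T_{X,G}=\sum_{Y\supset G,\;Y\ne X}h_{Y,G}(N_G\wedge m_G).
\]
The event $B_G$ is increasing and implies $A_G>4w$. In this subsection we assume $\psi:=\psi_G(w)\le1$. We mostly drop the index $G$, and sums run over the $k$-itemsets containing $G$.

\begin{lemma}\label{lem:tail}
We have $\E A\le\E\Delta\le3w$, $\ \E[A;A>4w]\le2w\psi$, and $\Pr(B_G)\le\Pr(A>4w)\le\psi/2$.
\end{lemma}
\begin{proof}
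If $\Delta>2w$, then $\Delta-\delta_X\ge w$ for all $X$. So $\E[\Delta;\Delta>2w]\le w\psi$, and $\E\Delta\le3w$. Since $A\le\E[\Delta\mid N]$, Jensen's inequality gives $\E(A-2w)_+\le w\psi$. Finally, $A\le2(A-2w)$ when $A>4w$.
\end{proof}

The next lemma controls downward fluctuations. It is the only place where (H1) or (H2) is used.

\begin{lemma}\label{lem:left}
Let $L=\big(\lambda_G-\sum_Yh_Y(N)\big)_+$ and $C_0=\max\{k,600\}$. Then $\E[L^2;L>C_0w]\lesssim w^2\psi$.
\end{lemma}
\begin{proof}
Under (H2) we have $L\le\lambda_G\le kw$, and there is nothing to prove. Assume (H1), and let $\nu$ and $\sigma^2$ be the mean and variance of $N$. If $\nu\le1/2$, then with probability at least $1/2$ we have $N=0$ and hence $A=\lambda_G$. So $L\le\lambda_G\le6w$, and we are done. Otherwise $\sigma^2\ge\frac12\min\{\nu,t-\nu\}\ge1/4$, and~\eqref{eq:anti} applies.

The same two cases for $N_Y$ show that $p_Y\le1-\eta$: use Markov's inequality if $tf_Y\le1/2$, and otherwise use~\eqref{eq:anti} and $s\ge tf_Y$. Let $m_0$ be the least integer with $\Pr(N\le m_0)\ge\eta/2$. Then $m_0<\nu$ and $\Pr(N\ge m_0)>1-\eta/2$, so
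\[
h_Y(m_0)\le\frac{1-\eta}{1-\eta/2}\le1-\frac\eta2 .
\]
With $r=f_{Y\setminus G}$, consider the hazard rate
\[
\kappa_Y(m)=\frac{h_Y(m+1)-h_Y(m)}{1-h_Y(m)}
=r\,\frac{\Pr(\Bin(m,r)=s-1)}{\Pr(\Bin(m,r)\le s-1)} .
\]
It is nondecreasing in $m$, because it vanishes for $m<s-1$ and $\binom mj/\binom m{s-1}$ is nonincreasing in $m\ge s-1$ for each $j\le s-1$. Put $\epsilon_Y=\min\{1,\sigma\kappa_Y(m_0)\}$ and $\ell_Y=(h_Y(m_0)-h_Y(N))_+$. Monotonicity of the hazard rate below $m_0$ gives
\begin{equation}\label{eq:ell}
\ell_Y\le\min\{1,\kappa_Y(m_0)(m_0-N)_+\}\le\epsilon_Y\max\{1,|N-\nu|/\sigma\}.
\end{equation}
The event $\{N'\le m_0,\ N\ge\nu+\eta\sigma\}$ has probability at least $\eta^2/2$. On it, monotonicity above $m_0$ gives, for all $Y$ at once,
\[
\delta_Y\ge(1-h_Y(m_0))\big(1-e^{-\eta\sigma\kappa_Y(m_0)}\big)\gtrsim\epsilon_Y .
\]
It follows that $\sum_Y\epsilon_Y\lesssim\E\Delta\le3w$, and then from~\eqref{eq:psi} that $\sum_{X\ne Y}\epsilon_X\epsilon_Y\lesssim w^2\psi$.

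On $\{N\le m_0\}$ we have $A\ge\lambda_G-\sum_Yh_Y(m_0)$, so this difference is at most $3w/(\eta/2)=300w$. Hence $L\le300w+\ell$, where $\ell=\sum_Y\ell_Y$. If $L>C_0w$, then $\ell\ge L/2\ge2$. Since each $\ell_Y\le1$, in that case
\[
L^2\le4\ell^2\le8(\ell^2-\ell)\le8\sum_{X\ne Y}\ell_X\ell_Y .
\]
By~\eqref{eq:ell}, the right side has expectation at most $16\sum_{X\ne Y}\epsilon_X\epsilon_Y\lesssim w^2\psi$.
\end{proof}

\begin{lemma}\label{lem:cov}
We have $\sum_{X\supset G}\Cov(Z_X,T_{X,G})\lesssim w^2\psi$.
\end{lemma}
\begin{proof}
Let $\tilde\delta_Y=h_Y(N\wedge m_G)-h_Y(N'\wedge m_G)$, and let $L'$ be defined like $L$ but from $N'$. The sum in question equals
\[
\E\Big[\sum_X\delta_X\sum_{Y\ne X}\tilde\delta_Y;\ N'<N\Big].
\]
When $N'<N$, we have $0\le\tilde\delta_Y\le\delta_Y$, $\ \sum_Y\tilde\delta_Y\le4w+L'$, and $\Delta\le A+L'$. If $L'\le C_0w$, the inner sum is at most $(4+C_0)\min\{w,\Delta-\delta_X\}$, so this case contributes at most $(4+C_0)w^2\psi$. If $L'>C_0w$, the double sum is at most $2L'(A+L')$. Since $A$ is independent of $L'$ and $\E A\le3w$, this case contributes at most $4\E[L^2;L>C_0w]$. Now apply Lemma~\ref{lem:left}.
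\end{proof}

\subsection{The upper bound}

Let $Q^X=Q-Z_X$ and $T_X=\sum_{G\subset X}T_{X,G}$, the sum being over cores. If $\Psi(w)\le1$, Lemma~\ref{lem:cov} gives
\begin{equation}\label{eq:T}
\sum_X\Cov(Z_X,T_X)\lesssim w^2\Psi(w).
\end{equation}
Up to an additive constant, $\E[Q^X\mid\omega_X]$ equals $\sum_{G\subset X}\sum_{Y:\,Y\cap X=G}h_{Y,G}(N_G)$. This yields the following property.
\begin{quote}
$(*)$ If $\omega_X$ is raised and afterwards no $B_G$ with $G\subset X$ holds, then $\E[Q^X\mid\omega_X]$ has increased by no more than $T_X$ has.
\end{quote}

The Stein operator $\A g(j)=jg(j-1)-\lambda g(j)$ satisfies $\E\A g(U)=0$ for bounded $g$, and
\begin{equation}\label{eq:stein}
\A g(Q)=\sum_X(Z_X-p_X)\,g(Q^X)-\sum_Xp_XZ_X\nabla g(Q^X).
\end{equation}
For the rest of this subsection take $w=w_0$. Call $g$ \emph{admissible} if $|g|\le10/w$ and $|\nabla g|\le10/w^2$. Let $\chi$ be the indicator that no event $B_G$ occurs. By Lemma~\ref{lem:tail}, $\Pr(\chi=0)\le\Psi$.

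\begin{lemma}\label{lem:cutoff}
If $\Psi<1$ and $g$ is admissible, then
\[
\Big|\E[\chi\,\A g(Q)]+\sum_Xp_X^2\,\E[\chi\nabla g(Q^X)]\Big|\lesssim\Psi .
\]
\end{lemma}
\begin{proof}
The function $\nabla g/2$ is also admissible. By~\eqref{eq:stein}, it is therefore enough to show that $\sum_X|\Cov(Z_X,\chi g(Q^X))|\lesssim\Psi$ for every admissible $g$.

Raise $\omega_X$, keeping the other columns fixed, and mark the new values with a bar. Then
\[
|\bar\chi g(\bar Q^X)-\chi g(Q^X)|\le\frac{10}w(\chi-\bar\chi)+\frac{10}{w^2}\,\bar\chi\,(\bar Q^X-Q^X).
\]
Integrating out the other columns and using $(*)$, we see that $\E[\chi g(Q^X)\mid\omega_X]$ is dominated by $\frac{10}w\E[1-\chi\mid\omega_X]+\frac{10}{w^2}T_X$. Lemma~\ref{lem:tools}(ii) and~\eqref{eq:T} give
\[
\sum_X|\Cov(Z_X,\chi g(Q^X))|\lesssim\frac1w\Cov(Q,1-\chi)+\Psi .
\]

Order the cores by size, breaking ties arbitrarily. Let $\chi_G$ be the indicator that no $B_H$ with $H$ preceding $G$ occurs. Then $1-\chi=\sum_G\one_{B_G}\chi_G$, and each $\chi_G$ is decreasing. Harris's inequality given $\omega_G$ yields
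\[
\Cov(Q,1-\chi)\le\sum_G\E\Big[\one_{B_G}\big(\E[Q\mid\omega_G]-\lambda\big)\,\E[\chi_G\mid\omega_G]\Big].
\]
The last factor vanishes if $B_H$ holds for some core $H\subsetneq G$. Otherwise, on $B_G$,
\[
\E[Q\mid\omega_G]-\lambda=\sum_{\emptyset\ne H\subseteq G}\ \sum_{Y:\,Y\cap G=H}(h_{Y,H}(N_H)-p_Y)\le A_G+2^k\cdot4w\le(1+2^k)A_G .
\]
Lemma~\ref{lem:tail} now gives $\Cov(Q,1-\chi)\lesssim w\Psi$.
\end{proof}

This lemma yields the first two inequalities of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:upper}
We have $d\lesssim b_0+\Psi$ and $b_0\lesssim d+\Psi$.
\end{theorem}
\begin{proof}
Since $d\le 1$ and $b_0\le1$, we may assume $\Psi<1$. For every set $S$, the equation $\A g=\Pr(U\in S)-\one_S$ has a solution with $|g|\le\min\{1,1.4\lambda^{-1/2}\}$ and $|\nabla g|\le\min\{1,\lambda^{-1}\}$~\cite[Lemma~1.1.1]{BHJ}. This solution is admissible. Thus
\[
|\Pr(Q\in S)-\Pr(U\in S)|\le\Pr(\chi=0)+|\E[\chi\,\A g(Q)]|\lesssim b_0+\Psi .
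\]

For the second inequality we may assume $d+\Psi\le1/8$. Let $\varphi$ be the odd function with $\varphi(x)=\min\{x,(10-x)_+\}$ for $x\ge0$, and take $g(j)=w^{-1}\varphi((j-\lambda)/w)$. Then $g$ is admissible and $|\nabla g|\le w^{-2}$. From $\A g(j)=(j-\lambda)g(j-1)-\lambda\nabla g(j-1)$ we get $|\A g|\le56$. As $\E\A g(U)=0$, it follows that $|\E[\chi\,\A g(Q)]|\lesssim d+\Psi$.

By Chebyshev's inequality for $U$, the event $\{\chi=1,\ |Q-\lambda|\le3w\}$ has probability at least $1-\frac19-\frac18>\frac34$. On this event $\nabla g(Q^X)=w^{-2}$. Hence $\E[\chi\nabla g(Q^X)]\ge1/(2w^2)$ for every $X$, and Lemma~\ref{lem:cutoff} gives $b_0\lesssim d+\Psi$.
\end{proof}

\subsection{The lower bound}

The plan is to find a convex function $F$ for which $\E F(Q)-\E F(U)$ is at least of order $\Psi$, up to an error $b_0$. Since $F$ is unbounded, this difference could be caused by the far tail of $Q$, where it would say little about $d$. Our $F$ vanishes on the far right, and the next lemma will control the far left. Put $\Gamma(x)=(\lambda-x)_+$ and
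\[
V=\big(\E[\Gamma(Q)^2]\big)^{1/2},\qquad \N=\sum_X\Cov\big(Z_X,-\Gamma(Q^X)\big).
\]

\begin{lemma}\label{lem:lowertail}
There is $c_1\in(0,1/4]$, depending only on $k$, such that if $w\ge w_0$ and $\Psi(w)\le c_1$, then $V\le2w$ and $\N\lesssim w^2\Psi(w)$.
\end{lemma}
\begin{proof}
Fix $X$ and let $\Gamma_X=\E[\Gamma(Q^X)\mid\omega_X]$, a decreasing function. We first build a decreasing majorant of $\Gamma_X$ that is dominated by $T_X$. For $G\subsetneq X$, including $G=\emptyset$, let $W_G=\sum_{Y:\,Y\cap X=G}Z_Y$. Then $\Gamma(Q^X)\le1+\sum_G(\E W_G-W_G)_+$. By symmetry among transactions,
\[
\E[(\E W_G-W_G)_+\mid\omega_X]=\rho_G(N_G)
\]
for a nonincreasing function $\rho_G$, which is constant if $G=\emptyset$. By~\eqref{eq:sub}, $\E\rho_G(N_G)\le V$. For a core $G$ and $m\le m'$, comparing nested values of $\omega_G$ gives
\[
\rho_G(m)-\rho_G(m')\le\sum_{Y:\,Y\cap X=G}\big(h_{Y,G}(m')-h_{Y,G}(m)\big).
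\]
Summing over cores, define
\[
K_X=1+V+\sum_{G\subset X}\rho_G(N_G\wedge m_G).
\]
Then $K_X\ge\Gamma_X$, and $K_X$ is decreasing and dominated by $T_X$. Since $\Pr(B_G)\le1/2$, we have $\E\rho_G(N_G\wedge m_G)\le2V$, so $\E K_X\lesssim1+V$.

For each core $G\subset X$ put
\[
H_G=-K_X+\one_{B_G}(K_X-\Gamma_X).
\]
Consider a raising of $\omega_X$. If $B_G$ fails afterwards, then $H_G$ changes as $-K_X$ does. If $B_G$ holds afterwards, then $H_G$ increases at least as much as $-\Gamma_X$ does, because $K_X\ge\Gamma_X$. In particular $H_G$ is increasing. Together with $(*)$, this shows that $T_X+\sum_{G\subset X}H_G$ dominates $\Gamma_X$. Therefore
\begin{equation}\label{eq:N}
\N\le\sum_X\Cov(Z_X,T_X)+\sum_G\sum_{X\supset G}\Cov(Z_X,H_G),
\end{equation}
where $H_G$ depends on $X$, and
\[
\Cov(Z_X,H_G)=\Cov(Z_X,-K_X)+\E[(Z_X-p_X)K_X;B_G]+\E[(p_X-Z_X)\Gamma(Q^X);B_G].
\]

The first term is at most $\Cov(Z_X,T_X)$. For the second, apply Harris's inequality given $\omega_G$, and then once more unconditionally:
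\begin{align*}
\E[(Z_X-p_X)K_X;B_G]&\le\E\big[(h_{X,G}(N_G)-p_X)_+\one_{B_G}\,\E[K_X\mid\omega_G]\big]\\
&\le\E[(h_{X,G}(N_G)-p_X)_+;B_G]\;\E K_X .
\end{align*}
By Lemma~\ref{lem:tail}, the sum of these terms over $X\supset G$ is $\lesssim(1+V)\,w\,\psi_G(w)$. For the third, checking the cases $Z_X=0$ and $Z_X=1$ shows that $(p_X-Z_X)\Gamma(Q^X)\le(p_X-Z_X)\Gamma(Q)$. With $Q_G=\sum_{X\supset G}Z_X$, the sum over $X\supset G$ is thus at most
\[
\E[(\lambda_G-Q_G)_+\Gamma(Q);B_G]\le\Pr(B_G)\,\E[(\lambda_G-Q_G)_+\Gamma(Q)]\le\psi_G(w)V^2 .
\]
Here we used Harris's inequality, and then Cauchy--Schwarz and~\eqref{eq:sub}. Substituting in~\eqref{eq:N} and using~\eqref{eq:T}, we obtain
\[
\N\le C\,\Psi(w)(w^2+V^2)
\]
with $C$ depending only on $k$. On the other hand,
\[
V^2=\sum_X\E[(p_X-Z_X)\Gamma(Q)]\le\N+\sum_X\E Z_X\le\N+w^2 .
\]
If $Cc_1\le1/2$, the last two displays give $V^2\le3w^2$ and $\N\le4Cw^2\Psi(w)$.
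\end{proof}

Let $F$ be the continuously differentiable convex function that vanishes on $[\lambda+32w,\infty)$, has $F''=w^{-2}$ on $(\lambda-32w,\lambda+32w)$, and is linear to the left of this interval. Direct computation gives
\begin{equation}\label{eq:F}
0\le F-\frac{64}{w}\,\Gamma\le512 .
\end{equation}
Let $J=2^k-2$ be the number of cores in a $k$-itemset.

\begin{lemma}\label{lem:convex}
If $w\ge w_0$ and $\Psi(w)\le c_1$, then $\E F(Q)-\E F(U)\ge\Psi(w)/(16J^2)-b_0/2$.
\end{lemma}
\begin{proof}
Take independent variables $\hat N_G$, one for each core, with $\hat N_G$ distributed as $N_G$. For $\theta\in[0,1]$, let $S_\theta$ be a sum of indicators, one for each $Y$, that are independent given $(\hat N_G)$ and have conditional means
\begin{equation}\label{eq:means}
p_Y+\frac\theta J\sum_{G\subset Y}\big(h_{Y,G}(\hat N_G)-p_Y\big).
\end{equation}
Superscripts on such a sum will denote omitted indicators.

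We claim that $\E\Phi(S_1)\le\E\Phi(Q)$ for every convex $\Phi$. Assign each $Y$ to one of its $J$ cores, and group the terms of $Q$ accordingly. By Lemma~\ref{lem:tools}(iii), making the groups independent cannot increase the expectation of $\Phi$. By the same lemma, neither can making the terms in the group of $G$ independent given $\omega_G$. Averaging over independent uniform assignments gives the law of $S_1$, which proves the claim.

For convex $\Phi$, the function $\phi_{X,G}(m)=\E[\nabla\Phi(S_\theta^X)\mid\hat N_G=m]$ is nondecreasing. Differentiating with respect to the means~\eqref{eq:means} gives
\begin{align}
\frac{d}{d\theta}\E\Phi(S_\theta)
&=\frac1J\sum_G\sum_{X\supset G}\Cov\big(h_{X,G}(N_G),\phi_{X,G}(N_G)\big)\notag\\
&=\frac1{2J}\sum_G\sum_{X\supset G}\E\big[\delta_{X,G}\,|\phi_{X,G}(N_G)-\phi_{X,G}(N'_G)|\big]\ \ge\ 0.\label{eq:deriv}
\end{align}
Taking $\Phi(x)=|x-\lambda|$, we get $\E|S_\theta-\lambda|\le\E|Q-\lambda|\le2V\le4w$.

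Now take $\Phi=F$. Fix $G\subset X$ and drop the index $G$. Fix values of $N$ and $N'$, let $A$ and $A'$ be the corresponding values of $A_G$, and suppose that $A\le4w$. For $u\in[0,1]$, define $S(u)$ like $S_\theta$, but with $h_Y(\hat N_G)$ replaced by $(1-u)h_Y(N)+uh_Y(N')$ for every $Y\supset G$. Differentiating in $u$ gives
\[
|\phi_X(N)-\phi_X(N')|=\frac\theta J\int_0^1\sum_{Y\supset G,\;Y\ne X}\delta_Y\,\E\big[\nabla^2F(S^{X,Y}(u))\big]\,du .
\]
If the indicators are coupled through common uniform variables, then $\E|S(u)-S_\theta|\le A+u\Delta+3w$ by Lemma~\ref{lem:tail}. Suppose $u(\Delta-\delta_X)\le w$. Then $u\Delta\le2w$, so $\E|S^{X,Y}(u)-\lambda|\le9w+4w+2\le15w$. By Markov's inequality, $S^{X,Y}(u)$ is within $30w$ of $\lambda$ with probability at least $1/2$, and there $\nabla^2F=w^{-2}$. We conclude that
\[
|\phi_X(N)-\phi_X(N')|\ge\frac{\theta}{2Jw^2}\min\{w,\Delta-\delta_X\}.
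\]
By symmetry, this also holds if $A'\le4w$. The remaining values of $(N,N')$ contribute to $\psi_G(w)$ at most
\[
\frac1w\E[A+A';\ A>4w,\ A'>4w]\le2\psi_G(w)^2\le\frac{\psi_G(w)}2,
\]
by Lemma~\ref{lem:tail}. So the derivative~\eqref{eq:deriv} is at least $\theta\Psi(w)/(8J^2)$. Integrating, we obtain
\[
\E F(Q)-\E F(S_0)\ge\frac{\Psi(w)}{16J^2}.
\]

Finally, $S_0$ is a sum of independent indicators with means $p_X$. Replace them one at a time by Poisson variables $U_X$ with the same means. Since $0\le\nabla^2F\le w^{-2}$, each replacement increases the expectation of $F$ by at most $w^{-2}\E\binom{U_X}2=p_X^2/(2w^2)$. Hence $\E F(U)-\E F(S_0)\le b_0/2$.
\end{proof}

We can now prove the third inequality, which completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
We have $\Psi\lesssim d+b_0$.
\end{theorem}
\begin{proof}
The function $\Psi(w)$ is continuous and tends to $0$ as $w\to\infty$. So we can choose $w\ge w_0$ with $\Psi(w)=\min\{c_1,\Psi(w_0)\}\ge c_1\Psi$. For a constant $M\ge1$ to be fixed below, let
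\[
g(j)=-\min\{1,\Gamma(j)/(Mw)\}.
\]
This function is nondecreasing, and $g(Q^X)$ is dominated by $-\Gamma(Q^X)/(Mw)$. By~\eqref{eq:stein},
\[
\E\A g(Q)\le\sum_X\Cov(Z_X,g(Q^X))\le\frac{\N}{Mw}.
\]
Write $\A g(j)=(j-\lambda)g(j)-j\nabla g(j-1)$. The first product lies between $\Gamma(j)-Mw$ and $\Gamma(j)$. The second vanishes for $j\ge\lambda+1$, so it lies between $0$ and $(\lambda+1)/(Mw)\le w$. By~\eqref{eq:F}, the function $F-\frac{64}w\A g$ therefore takes values in $[0,512+128M]$. Since $\E\A g(U)=0$, Lemma~\ref{lem:convex} gives
\[
\frac{\Psi(w)}{16J^2}-\frac{b_0}2\le\E F(Q)-\E F(U)\le(512+128M)\,d+\frac{64\,\N}{Mw^2}.
\]
By Lemma~\ref{lem:lowertail}, we can choose $M$, depending only on $k$, so that the last term is at most $\Psi(w)/(32J^2)$. Then $\Psi(w)\lesssim d+b_0$.
\end{proof}

\subsection{The two terms can cancel}\label{sec:cancel}

One cannot strengthen Theorem~\ref{thm:main} to $d\gtrsim b_0$ or to $d\gtrsim\Psi$. Take $k=2$, $n=3$, $t=2s$ and $f_2=f_3=\epsilon$, so that (H2) holds. Let $W=\binom{N_{\{1\}}}{s}$. If $I$ and $I'$ are independent uniform $s$-sets of transactions, then $\E[W^2]/(\E W)^2=\E[f_1^{-|I\cap I'|}]$. Choose $f_1$ to make this ratio equal to $2$. Jensen's inequality gives $f_1^{-s/2}\le2$, so $\E W\ge\frac14\binom{2s}s$.

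Let $\epsilon\to0$ with $s$ fixed. Then $\lambda\sim2\epsilon^s\E W$, and both $b_0$ and $\Pr(U=2)$ are asymptotic to $2\epsilon^{2s}(\E W)^2$. To leading order, the event $Q\ge2$ requires items $2$ and $3$ to have support exactly $s$. Hence
\[
\Pr(Q\ge2)\sim\epsilon^{2s}\E[W^2]=2\epsilon^{2s}(\E W)^2,\qquad\Pr(Q=3)\sim\epsilon^{2s}\E W .
\]
As $Q$ and $U$ have equal means, $d\le\sum_{j\ge2}j\,|\Pr(Q=j)-\Pr(U=j)|=(5+o(1))\epsilon^{2s}\E W$. So $\limsup_{\epsilon\to0}d/b_0\le10/\binom{2s}s$, which is arbitrarily small for large $s$. Theorem~\ref{thm:main} then forces $\Psi$ to have the same order as $b_0$.

\section{Sharp rates for three families of datasets}\label{sec:rates}

In this section $n\to\infty$. The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the parameters that each theorem declares fixed.

\subsection{Sparse datasets with equal frequencies}

We begin with the simplest case, which is the setting of~\cite[Theorem~2]{KMPPUV}.

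\begin{theorem}\label{thm:sparse}
Fix $k,s\ge2$ and $\gamma>0$. Let $f_i=p=\gamma/n$ for all $i$, let $t\ge s$, and put $\mu=tp^k$. There is a constant $\mu_0>0$ such that, uniformly for $\mu\le\mu_0$,
\[
d\asymp\min\{1,n^k\mu^s\}\,\Big(\mu+\frac1n\Big)^{s-1}.
\]
In particular, if $t\asymp n^c$ with $0<c<k$, then
\[
d\asymp n^{-(s(k-c)-k)_+-(s-1)\min\{1,\,k-c\}}.
\]
If $t\asymp n^c$ with $c>k$, then $d\to1$.
\end{theorem}
\begin{proof}
Let $\mu\le1$. Then (H1) holds, $p_X\asymp\mu^s$, $\lambda\asymp n^k\mu^s$, and $b_0\asymp\min\{1,\lambda\}\mu^s$.

Suppose that $G=X\cap Y$ is a core of size $j$. Put $r=p^{k-j}$ and $h=h_{X,G}=h_{Y,G}$. We have $\nabla h(m)=r\Pr(\Bin(m,r)=s-1)\le r^s\binom m{s-1}$, so the increments of $h$ are at most those of $r^s\binom ms$. Counting pairs of $s$-sets of transactions that share $i\ge1$ elements gives
\[
\Cov(Z_X,Z_Y)=\Var\,h(N_G)\le r^{2s}\,\Var\binom{N_G}s\le r^{2s}\sum_{i=1}^s(tp^j)^{2s-i}\le\mu^sr(\mu+r)^{s-1}.
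\]
There are $O(n^{2k-j})$ such pairs $(X,Y)$, and $n^{k-j}r=O(1)$. So~\eqref{eq:untrunc} gives $\Psi\lesssim\min\{1,\lambda\}(\mu+1/n)^{s-1}$.

For the reverse inequality we keep only the cores of size $k-1$. For such a core all the $\delta_{Y,G}$ have a common value $\delta$, and
\[
(1+\lambda)\Psi(w_0)\gtrsim n^k\,\E[\delta\min\{w_0,n\delta\}].
\]
Let $\nu=\E N_G=\mu/p$. If $\nu\le4s$, then $\mu\lesssim1/n$, and the event $\{N_G=s,\ N'_G=0\}$ has probability $\asymp\nu^s$. On it $\delta=p^s$, so the right side is $\gtrsim n^{k+1}\nu^sp^{2s}\asymp\lambda n^{1-s}$.

If $\nu>4s$, then $\mu\gtrsim1/n$, and $\nabla h(m)\asymp p\mu^{s-1}$ for $\nu-1\le m\le2\nu$. By~\eqref{eq:anti}, with probability at least $\eta^2$ we have $\delta\gtrsim\delta_0:=\sqrt\nu\,p\mu^{s-1}$. Since $(n\delta_0)^2\asymp n\mu^{2s-1}\lesssim\lambda$, the right side is $\gtrsim n^{k+1}\delta_0^2\asymp\lambda\mu^{s-1}$.

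Thus $\Psi\asymp\min\{1,\lambda\}(\mu+1/n)^{s-1}$ and $b_0\lesssim\mu\Psi$. For small $\mu_0$, Theorem~\ref{thm:main} gives $d\asymp\Psi$. Finally, if $c>k$, the Chernoff bound gives $1-p_X\le e^{-\Omega(\mu)}$. Then $Q=\binom nk$ with probability tending to $1$, whereas every atom of $U$ tends to $0$.
\end{proof}

At $c=(k-1)(1-1/s)$ the rate is $n^{-(2s-2)}$, so the bound of~\cite{KMPPUV} is tight at the end of its range. At that point $\lambda\asymp n^{1-s}$, while Theorem~\ref{thm:sparse} gives $d\to0$ whenever $\lambda=o(n^k)$. Taking $\mu=\mu_0$ shows that the conclusion $d\to0$ does not extend to $c=k$.

\subsection{Random frequencies}

Next we consider the setting of~\cite[Theorem~3]{KMPPUV}, in which the frequencies are independent copies of a variable $R\in[0,1]$.

\begin{theorem}\label{thm:random}
Fix $k,s\ge2$, $a>2$ and $K\ge1$. Let $t\ge s$ and put $\vartheta=t^sn^{k-1-ak/2}$. Then
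\[
\sup_{R:\ \E[R^{2s}]\le Kn^{-a}}d\ \asymp\ \min\{1,n\vartheta\}\cdot\min\{1,\ \vartheta+n^{1-a/2}\}.
\]
In particular, the supremum tends to $0$ if and only if $t=o\big(n^{(k(a-2)+2)/2s}\big)$.
\end{theorem}
\begin{proof}
Suppose first that $\vartheta\le1$. Write $\E[R^s]=yn^{-a/2}$, where $y\le\sqrt K$, and put
\[
\bar\lambda=n^kt^s\,\E[R^s]^k=n\vartheta y^k .
\]
Then $\lambda\le\bar\lambda\lesssim n$, so (H2) holds. Since $t\ge s$, we have $\Pr(\Bin(t,x)\ge s)\gtrsim\min\{1,(tx)^s\}\ge(tx)^s-(tx)^{2s}$. Hence $\lambda\gtrsim\bar\lambda-K^k\vartheta^2n^{2-k}$, and so $1+\lambda\asymp1+\bar\lambda$.

Let $|X\cap Y|=j$ with $1\le j<k$. As in~\cite{KMPPUV}, a union bound over pairs of $s$-sets of transactions gives
\[
\E[Z_XZ_Y]\le\sum_{i=0}^st^{2s-i}\,\E[R^{2s-i}]^j\,\E[R^s]^{2(k-j)} .
\]
The summand is log-convex in $i$, so it is largest at $i=0$ or $i=s$. Multiply by the number of pairs, which is at most $n^{2k-j}$. The term $i=s$ gives $\bar\lambda(n\E[R^s])^{k-j}\lesssim\bar\lambda n^{1-a/2}$. The term $i=0$ gives $O(\vartheta^2n^{2-j}y^{2(k-j)})$. This is $O(\vartheta\bar\lambda)$ for $j=1$, and it is $O(\vartheta^2)=O(\vartheta\min\{1,n\vartheta\})$ for $j\ge2$. Also $b_0\lesssim\min\{1,n\vartheta\}\vartheta n^{1-k}$. The upper bound follows from~\eqref{eq:untrunc} and Theorem~\ref{thm:main}.

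For the lower bound, let $R$ take the values $0$ and $r=n^{-a/2s}$ with probability $1/2$ each. Then $p_X\asymp\vartheta n^{1-k}$ and $\lambda\asymp n\vartheta$. For a core $G$ of size $j$ we have $\Pr(N'_G=0)\ge1/2$. With $h=h_{X,G}(N_G)$, it follows that
\[
(1+\lambda)\Psi(w_0)\gtrsim n^k\,\E[h\min\{1,n^{k-j}h\}].
\]
For $j=k-1$, every nonzero value of $h$ is at least $r^s/2$, so the right side is $\gtrsim\lambda n^{1-a/2}$. For $j=1$, the inequality $\E[h;h\ge p_X/2]\ge p_X/2$ shows that it is $\gtrsim\lambda\vartheta$. Thus $\Psi$ is at least of the claimed order and $b_0=o(\Psi)$, so Theorem~\ref{thm:main} applies.

If $\vartheta>1$, the upper bound is trivial. For the lower bound, decrease $r$ until $n^{k-1}(tr^k)^s=1$. The argument with $j=1$ then gives $d\gtrsim1$.
\end{proof}

\subsection{Dense datasets}

In the two preceding cases, the truncation in~\eqref{eq:psi} did not affect the order of the answer. It does in dense datasets, even for pairs.

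\begin{theorem}\label{thm:dense}
Fix $f\in(0,1)$, and let $k=2$ and $f_i=f$ for all $i$. Suppose that $t/\log n\to\infty$ and that $s$ is such that $\lambda=n^{o(1)}$. Then $d=n^{-\xi(f)+o(1)}$, where
\[
\xi(f)=\begin{cases}
\dfrac{1-2f}{1+2f}, & f\le\dfrac{\sqrt5-1}4,\\[3mm]
\dfrac{\big(\sqrt2-\sqrt{1+f}\,\big)^2}{f}, & f>\dfrac{\sqrt5-1}4 .
\end{cases}
\]
\end{theorem}
\begin{proof}
We use the standard moderate deviation estimate, a consequence of Stirling's formula. For fixed $q\in(0,1)$ and $m/\log n\to\infty$, uniformly for bounded $z$,
\[
\Pr\big(\Bin(m,q)\ge mq+z\sqrt{2mq(1-q)\ln n}\,\big)=n^{-z_+^2+o(1)}.
\]
Since $p_X=n^{-2+o(1)}$, we have $s=tf^2+(\sqrt2+o(1))\sqrt{2tf^2(1-f^2)\ln n}$. In particular (H1) holds, and $b_0=n^{-2+o(1)}$.

Cores are single items, and all the $h_{Y,G}$ equal one function $h$. Say that a support $m$ has \emph{level} $z$ if $m=tf+z\sqrt{2tf(1-f)\ln n}$. For bounded $z$ the estimate gives
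\[
n\,h(m)=n^{u(z)+o(1)},\qquad u(z)=1-\big(\sqrt{2+2f}-z\sqrt f\,\big)_+^2 .
\]
With $\delta=|h(N)-h(N')|$, we have $\Psi(w_0)=n^{1+o(1)}\E\min\{n\delta,(n\delta)^2\}$. We claim that
\begin{equation}\label{eq:dense}
\log_n\Psi(w_0)\to\max_{z\ge0}\big(1-z^2+\min\{u(z),2u(z)\}\big).
\end{equation}
For the upper bound, use $\delta\le h(\max\{N,N'\})$ and split the levels in $[0,3]$ into short intervals. Negative levels are covered by the bound at $z=0$. Levels above $3$ contribute at most $n^{-7+o(1)}$, which is below the maximum computed next. For the lower bound, fix $z>0$. With probability $n^{-z^2+o(1)}$, $N$ has level at least $z$ and $N'$ has level at most $0$. Then $n\delta\ge n^{u(z)+o(1)}$, because $u(z)>u(0)$. This proves~\eqref{eq:dense}.

The function $u$ is concave and nondecreasing, and it vanishes at $z_0=(\sqrt{2+2f}-1)/\sqrt f$. At the maximizer of $1-z^2+u(z)$ we have $u=1-2/(1+f)<0$. So the expression in~\eqref{eq:dense} decreases for $z\ge z_0$. For $z\le z_0$ it equals $1-z^2+2u(z)$. The unconstrained maximum of this function is $(2f-1)/(1+2f)$, attained at a point where $u=1-(2+2f)/(1+2f)^2$. That point lies in $[0,z_0]$ exactly when $4f^2+2f\le1$, that is, when $f\le(\sqrt5-1)/4$. Otherwise the maximum in~\eqref{eq:dense} is $1-z_0^2$. In both cases it equals $-\xi(f)\in(-1,0)$. Hence $b_0=o(\Psi)$, and Theorem~\ref{thm:main} gives $d\asymp\Psi$.
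\end{proof}

The same computation without truncation shows that the right side of~\eqref{eq:bhj} is $n^{(2f-1)/(1+2f)+o(1)}$ for every $f$. That bound loses a power of $n$ for $f>(\sqrt5-1)/4$ and diverges for $f>1/2$, although $\xi(f)>0$ for all $f<1$.

\section{Conclusions}\label{sec:concl}

The error in the Poisson approximation of the number of frequent itemsets has two sources. One is the presence of individually likely itemsets, measured by $b_0$. The other is the fluctuation in the supports of shared subsets, measured by $\Psi$. Whenever one source dominates, it determines the error up to a factor depending only on the itemset size. For any threshold $s\ge\tilde s$, the order of the error can then be computed directly from the item frequencies.

Three questions remain. We have not optimized $C_k$, and the constants in our proof are too large to certify a prescribed accuracy such as $0.01$ on a practical dataset. When $b_0$ and $\Psi$ are comparable, Theorem~\ref{thm:main} gives only an upper bound on $d$, and finding its order would require finer information. Finally, we have not treated thresholds below $\tilde s$ when (H2) fails.

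\begin{thebibliography}{99}

\bibitem{AGG} R.~Arratia, L.~Goldstein, and L.~Gordon. Poisson approximation and the Chen--Stein method. \emph{Statistical Science}, 5(4), 1990.

\bibitem{BH} A.~D. Barbour and P.~Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.}, 95:473--480, 1984.

\bibitem{BHJ} A.~D. Barbour, L.~Holst, and S.~Janson. \emph{Poisson Approximation}. Oxford University Press, 1992.

\bibitem{BV} M.~V. Boutsikas and E.~Vaggelatou. On the distance between convex-ordered random variables, with applications. \emph{Adv. in Appl. Probab.}, 34:349--374, 2002.

\bibitem{DJ} F.~Daly and O.~Johnson. Relaxation of monotone coupling conditions: Poisson approximation and beyond. arXiv:1706.04064.

\bibitem{DLU} F.~Daly, C.~Lef\`evre, and S.~Utev. Stein's method and stochastic orderings. arXiv:0912.1448.

\bibitem{DDR} M.~Denuit, J.~Dhaene, and C.~Ribas. Does positive dependence between individual risks increase stop-loss premiums? \emph{Insurance Math. Econom.}, 28:305--308, 2001.

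\bibitem{Harris} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.

\bibitem{IRZZ} M.~Isaev, I.~Rodionov, R.-R. Zhang, and M.~Zhukovskii. Extremal independence in discrete random systems. arXiv:2105.04917.

\bibitem{KMPPUV} A.~Kirsch, M.~Mitzenmacher, A.~Pietracaprina, G.~Pucci, E.~Upfal, and F.~Vandin. An efficient rigorous approach for identifying statistically significant frequent itemsets. \emph{J. ACM}, 59(3), 2012. Theorem numbers refer to arXiv:1002.1104.

\bibitem{Newman} C.~M. Newman. Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.}, 74:119--128, 1980.

\bibitem{RZ} I.~V. Rodionov and M.~E. Zhukovskii. The distribution of the maximum number of common neighbors in the random graph. arXiv:1804.04430.

\bibitem{RS} K.~Rybarczyk and D.~Stark. Poisson approximation of counts of subgraphs in random intersection graphs. arXiv:1609.01699.

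\end{thebibliography}

\end{document}
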